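\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Xb}{\overline{\mathcal X}}
\newcommand{\cL}{\mathcal L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rf}{\mathrm R^{\epsilon,\mu_0}}
\newcommand{\osc}{\operatorname{osc}}

\title[Transversally reflected Schr\"odinger bridges]{Transversally Reflected Schr\"odinger Bridges over Sub-Riemannian Domains with Characteristic Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

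\begin{document}

\begin{abstract}
We study a driftless bracket-generating diffusion in a smooth bounded connected domain. It is reflected, with or without stickiness, along a smooth field transversal to the boundary, such as the Euclidean normal. Characteristic points are allowed. We prove that the transition law is Lipschitz in total variation up to the boundary, on every such domain and in every step. Lipschitz cannot be improved to $C^1$. If at each boundary point some bracket of length at most three is transversal, we prove a global Harnack inequality, and three cannot be replaced by four. Under that condition, the Schr\"odinger bridge from an arbitrary initial law has finite cost exactly when the target has finite entropy relative to the invariant measure. The optimal feedback is then bounded away from the terminal time, and the Sinkhorn iteration converges geometrically. Without the condition, the same holds for targets compactly supported in the interior. For horizontal reflection, both estimates fail on a round ball in the Engel group.
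\end{abstract}
\maketitle

\section{Introduction}
Adu~\cite{Adu} recently posed the Schr\"odinger bridge problem for underactuated agents confined to a bounded workspace, and solved it when the boundary is non-characteristic. That hypothesis excludes every round ball in the Heisenberg group, as well as a unicycle in a disc~\cite[Example~4.2]{Adu}. Characteristic and sticky boundaries are left open there. This paper treats both.

Let $\X=\{\xi>0\}\subset\R^d$ be bounded and connected, where $\xi$ is smooth and $\nabla\xi\ne0$ on $\partial\X=\{\xi=0\}$. Let $n=\nabla\xi/|\nabla\xi|$. Let $g$ be the matrix whose columns are smooth bracket-generating fields $g_1,\dots,g_m$, and put $G=gg^\top$. A boundary point is \emph{characteristic} if $g^\top n=0$ there. The reference dynamics are
\begin{equation}\label{eq:ref}
dX_t=b_\epsilon(X_t)\,dt+\sqrt\epsilon\,g(X_t)\,dW_t+r(X_t)\,d\eta_t,\qquad X_0\sim\mu_0 .
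\end{equation}
Here $b_\epsilon=\frac\epsilon2\sum_i\nabla_{g_i}g_i$, and $\eta$ is continuous, nondecreasing, and grows only on $\partial\X$. Let $\Rf$ be the law of $X$ on $C([0,1];\Xb)$. Given a target $\mu_f$, the bridge problem is
\[
\textbf{P1}:\qquad \inf\{\KL(\mathrm P\,\|\,\Rf):\ X_0\sim\mu_0,\ X_1\sim\mu_f\text{ under }\mathrm P\}.
\]
Its control form, \textbf{P2}, is to add a drift $gu$ to~\eqref{eq:ref} so that $X_1\sim\mu_f$, at the least energy $\frac1{2\epsilon}\E\int_0^1|u|^2dt$.

In~\cite{Adu} the reflection is the horizontal field $Gn/|g^\top n|$. At a characteristic point no horizontal vector points inward, so one must give up either horizontality or transversality. We keep transversality and allow any smooth $r$ with $r\cdot n>0$. This includes the Euclidean normal on every domain, and the field of~\cite{Adu} on non-characteristic domains. Noise and control remain horizontal, but the wall may push in unactuated directions. Equation~\eqref{eq:ref} is then well posed~\cite{LS}. The difficulty is to estimate its transition law. Write $T_t(x,\cdot)$ for that law when $\epsilon=1$. We prove the following.

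\begin{enumerate}
\item \emph{Lipschitz smoothing} (Theorem~\ref{thm:lip}). For fields of step $q$, with no further condition on $\partial\X$,
\[
\|T_t(x,\cdot)-T_t(x',\cdot)\|_{\rm TV}\le Ct^{-q/2}|x-x'|,\qquad x,x'\in\Xb,\quad 0<t\le1 .
\]
This is the boundary-free rate on a Carnot group of step $q$. With stickiness we obtain $t^{-q}$.
\item \emph{A global Harnack inequality} (Theorem~\ref{thm:harnack}). If at every boundary point a bracket of length at most three is transversal to $\partial\X$, then $T_t(x,\cdot)\le C_t\,T_t(x',\cdot)$ for all $x,x'\in\Xb$ and $t>0$.
\item \emph{Solution of the bridge problem} (Theorem~\ref{thm:bridge}). Assume the condition in (2), or that $\mu_f$ has compact support in $\X$. Then \textbf{P1} is finite exactly when $\mu_f$ has finite entropy relative to the invariant measure. In that case we obtain the optimal feedback and geometric convergence of the Sinkhorn iteration.
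\end{enumerate}
Examples show that (1) cannot be improved to $C^1$ regularity, and that (2) can fail with brackets of length four. Both estimates can fail for horizontal reflection in step three. So at characteristic points the Euclidean normal can give a more regular reference law than the intrinsic reflection.

Reflected bridges with nondegenerate noise are studied in~\cite{CH,Deng,HNNA}, and sub-Riemannian bridges without boundary in~\cite{AEG}. The closest regularity results are those of Bismut~\cite{Bis} and Cattiaux~\cite{Cat}. They give smoothness for oblique and Wentzell conditions on non-characteristic boundaries, and~\cite{Adu} rests on~\cite{Cat}. Gradient formulas for reflected diffusions with nondegenerate noise appear in~\cite{DZ}. At characteristic points, Jerison showed that Dirichlet solutions can lose regularity~\cite{J81} and that the Poincar\'e inequality can fail on smooth domains~\cite{J86}. We know of no earlier estimate like (1) or (2) that allows arbitrary characteristic sets.

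The main step is an escape estimate. Whatever the shape of the boundary, transversal reflection carries the process to sub-Riemannian depth $R$ in mean time $O(R^2)$. Two iterations then transfer interior estimates to the boundary. We borrow three devices: the comparison function of Lions and Sznitman~\cite{LS}, the cascade of quadratic variations behind Norris's lemma~\cite{Nor}, and the box method of Bass and Burdzy~\cite{BB}. The use of Hilbert's metric for Schr\"odinger systems follows~\cite{CGP}.

\section{Well-posedness and regularity of the reference law}
The following assumptions are in force throughout.

\begin{assumption}\label{a:fields}
The fields $g_i$ are smooth near $\Xb$. For some $q\ge2$, their brackets of length at most $q$ span $\R^d$ at every point of $\Xb$.
\end{assumption}

\begin{assumption}\label{a:refl}
The reflection $r\in C^\infty(\partial\X;\R^d)$ satisfies $r\cdot n>0$. The stickiness $\gamma\in C^\infty(\partial\X)$ satisfies $\gamma\ge0$.
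\end{assumption}

The \emph{boundary type} $k_0\le q$ is the least integer such that, at each point of $\partial\X$, some bracket of length at most $k_0$ is transversal to $\partial\X$. The non-characteristic case is $k_0=1$. Put $k=\max(k_0,2)$.

We view vector fields as derivations. We write $\cL=\frac12\sum_ig_i^2$, and $g_I=g_{i_1}\cdots g_{i_j}$ for a word $I$ of length $|I|=j$. We scale $\xi$ so that $\xi\le1$ on $\Xb$. Dividing $r$ and $\gamma$ by a common positive function only reparametrizes $\eta$, so we also take $r\xi=1$ on $\partial\X$. Unless stated otherwise, $c,C>0$ depend only on $(\xi,g,r,\gamma)$.

Define
\begin{equation}\label{eq:Y}
dY_s=\sum_ig_i(Y_s)\circ dW^i_s+r(Y_s)\,d\eta_s,\qquad A_s=s+\int_0^s\gamma(Y)\,d\eta,\qquad Z_t=Y_{A^{-1}(t)} .
\end{equation}
Let $T_t$ be the transition semigroup of $Z$. Let $\Rf$ be the law of $X_t=Z_{\epsilon t}$, $0\le t\le 1$, with $X_0\sim\mu_0$. For $\gamma=0$ this is the law of~\eqref{eq:ref}. In general $Z$ is the sticky diffusion with the Wentzell condition $r\cdot\nabla v=\gamma\,\partial_tv$.

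We use three standard interior facts. Let $d_c$ be the Carnot--Carath\'eodory distance and $B(x,R)$ its balls, with $x\in\Xb$ and $R$ small.
\begin{itemize}
\item[(F1)] Locally $d_c(x,y)\le C|x-y|^{1/q}$. Also $d_c(x,e^{tg_*}x)\le C|t|^{1/j}$ for small $t$ and any bracket $g_*$ of length $j\le q$~\cite{NSW}.
\item[(F2)] If $\partial_tv=\cL v$ on $(t-R^2,t+R^2)\times B(x,R)$, then $|\partial_tv(t,x)|+|\nabla v(t,x)|\le CR^{-q}\sup|v|$. This is H\"ormander's interior estimate~\cite{Hor} after the rescaling of~\cite{NSW}; see~\cite{JS,KS}.
\item[(F3)] Let $v\ge0$ solve $\partial_tv=\cL v$ or $\partial_tv=\cL^*v$ on $(t-R^2,t+2R^2)\times B(x,4R)$. Then $v(t,y)\le Cv(t+R^2,y')$ for $y,y'\in B(x,R)$~\cite{KS,CCR}.
\end{itemize}
Let $v\ge0$ solve either equation on $(0,\infty)\times\X$. Suppose that $y,y'$ are joined by a horizontal curve of length at most $l$ whose $d_c$-neighborhood of small radius $\rho$ lies in $\X$. Cutting the curve and the time interval into equal pieces and applying (F3) to each gives
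\begin{equation}\label{eq:chain}
v(a,y)\le\exp\Big(C\Big(1+\frac{l^2}\Delta+\frac\Delta{\rho^2}+\frac\Delta a\Big)\Big)\,v(a+\Delta,y'),\qquad a,\Delta>0 .
\end{equation}
By Chow's theorem and connectedness, $l$ and $\rho$ can be chosen uniformly for $y,y'$ in a compact subset of $\X$.

\begin{proposition}\label{p:wp}
Equation~\eqref{eq:Y} has a unique strong solution, and $Y$ spends zero time on $\partial\X$. If $(Y,A)$ and $(Y',A')$ start from $x$ and $x'$ and are driven by the same $W$, then
\begin{equation}\label{eq:stab}
\E\big[|Y_\sigma-Y'_\sigma|^2+|A_\sigma-A'_\sigma|^2\big]\le C|x-x'|^2
\end{equation}
for every stopping time $\sigma\le1$. For $f\in C(\Xb)$, the function $v(t,x)=T_tf(x)$ is continuous on $[0,\infty)\times\Xb$ and is a smooth solution of $\partial_tv=\cL v$ on $(0,\infty)\times\X$. Moreover,
\begin{equation}\label{eq:mv}
v(a,x)=\E_x\,v(a-A_\sigma,Y_\sigma)\qquad\text{for stopping times $\sigma$ with }A_\sigma\le a .
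\end{equation}
\end{proposition}

\begin{proof}
Strong existence and uniqueness for a smooth transversal reflection in a smooth bounded domain are proved in~\cite{LS}; see also~\cite{DI}.

A continuous semimartingale $F$ satisfies $\int\mathbf 1_{\{F=0\}}d\langle F\rangle=0$. Apply this to each $g_I\xi(Y)$. For almost every $s$, the equality $g_I\xi(Y_s)=0$ then implies $g_ig_I\xi(Y_s)=0$ for all $i$. So at almost every $s$ with $Y_s\in\partial\X$, all the $g_I\xi$ vanish at $Y_s$. Assumption~\ref{a:fields} excludes this.

The pair $(Y,A)$ is reflected in $\Xb\times\R$ along $\hat r=(r,\gamma)$. On $\partial\X$ put $\nu=(\nabla\xi,0)$, $\Pi=\mathrm{Id}-\hat r\nu^\top$ and $Q=\nu\nu^\top+\Pi^\top\Pi$. Then $Q$ is positive definite and $Q\hat r=\nu$. Extend $Q$ to a smooth positive definite matrix on $\Xb$. With $w=(y-y',a-a')$, set
\[
V=e^{-\lambda(\xi(y)+\xi(y'))}\langle Q(y)w,w\rangle .
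\]
If $y\in\partial\X$, then $\nu(y)\cdot w=-\xi(y')+O(|w|^2)\le C|w|^2$. The derivative of $V$ along $\hat r(y)$ in the unprimed variables is therefore at most a positive multiple of $(C-c\lambda)|w|^2$. The same bound holds for the primed variables when $y'\in\partial\X$, since $Q(y)=Q(y')+O(|w|)$. Fix $\lambda$ so large that both derivatives are nonpositive. The coefficients are Lipschitz, so the remaining drift in It\^o's formula is at most $CV$. Thus $e^{-Cs}V$ is a nonnegative supermartingale along the two solutions, which proves~\eqref{eq:stab}.

The maximal inequality shows that $(Y,A)$ depends continuously on $x$ in probability, locally uniformly in time. Since $A^{-1}$ is $1$-Lipschitz, $v$ is continuous. The strong Markov property gives~\eqref{eq:mv}. Until it reaches $\partial\X$, $Z$ is the unreflected diffusion. Hence $v$ solves the interior equation in distributions, and it is smooth by~\cite{Hor}.
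\end{proof}

We next define a substitute for the distance to the boundary. For $R\ge0$ let
\[
\omega_R(x)=\Big(R^{2k}+\sum_{1\le|I|\le k}R^{2|I|}\,(g_I\xi(x))^2\Big)^{1/2}.
\]
The \emph{depth} $\delta(x)\in[0,1]$ is the unique solution of $\omega_{\delta(x)}(x)=\xi(x)$. It is continuous, vanishes exactly on $\partial\X$, and satisfies $\xi\le C\delta$. We also put $\bar\delta=\max(\delta,\sqrt\xi)$. Note that
\begin{equation}\label{eq:hom}
\omega_{\theta R}\le\theta\,\omega_R\quad(\theta\le1),\qquad \omega_{\theta R}\le\theta^k\omega_R\quad(\theta\ge1).
\end{equation}

\begin{lemma}\label{l:depth}
Let $R\le1$ and let $\theta$ be small. If a horizontal curve of length at most $\theta R$ joins $x\in\Xb$ to $y$, then for $0\le|I|\le k$,
\begin{equation}\label{eq:taylor}
R^{|I|}|g_I\xi(y)-g_I\xi(x)|\le C\theta\Big(R^k+\sum_{|I|<|J|\le k}R^{|J|}|g_J\xi(x)|\Big).
\end{equation}
In particular, $B(x,c_0\delta(x))\subset\X$ for all $x\in\X$ and some small $c_0>0$.
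\end{lemma}

\begin{proof}
Along a curve with control $u$ we have $\frac d{dt}g_I\xi=\sum_iu_i\,g_ig_I\xi$. Iterate this identity until the words have length $k+1$, and bound those last terms by a constant. This gives~\eqref{eq:taylor}. With $I=\emptyset$ and $R=\delta(x)$ it yields $\xi(y)\ge(1-C\theta)\xi(x)$.
\end{proof}

Let $\tau_R=\inf\{s:\delta(Y_s)\ge R\}$ and $\bar\tau_R=\inf\{s:\bar\delta(Y_s)\ge R\}$, so that $\bar\tau_R\le\tau_R$.

\begin{lemma}[Escape]\label{l:escape}
For all small $R$, all $x\in\Xb$ and all $t>0$,
\[
\E_x\tau_R\le CR^2,\qquad \E_xA_{\tau_R}\le CR,\qquad \PP_x(A_{\bar\tau_R}>t)\le2e^{-ct/R^2}.
\]
\end{lemma}

\begin{proof}
We claim that there are $\theta,p>0$ with $\PP_x(\tau_{\theta R}\le R^2)\ge p$ for all $x$ and all small $R$. Suppose not. Then there is a sequence of triples $(x,R,\theta)$ along which $R\to0$, $\theta\to0$ and $\PP_x(\tau_{\theta R}\le R^2)\to0$. All limits below are taken along this sequence. We may assume $\delta(x)<\theta R$.

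Put $\omega=\omega_R(x)\ge R^k$ and
\[
F_I(t)=R^{|I|}g_I\xi(Y_{R^2t})/\omega,\qquad \lambda_t=\eta_{R^2t}/\omega,\qquad B_t=W_{R^2t}/R .
\]
It\^o's formula gives
\begin{equation}\label{eq:F}
dF_I=\sum_iF_{iI}\,dB^i+\frac12\sum_iF_{iiI}\,dt+a_I\,d\lambda,\qquad a_\emptyset=1,\quad|a_I|\le CR^{|I|}.
\end{equation}
Let $\Sigma=\sum_{1\le|I|\le k}F_I^2$. A bracket is a linear combination of words, so $\sum_{1\le|I|\le k}(g_I\xi)^2\ge c$ near $\partial\X$. Since $x$ approaches $\partial\X$, it follows that
\begin{equation}\label{eq:norm}
c\le\Sigma(0)\le1 .
\end{equation}

Let $\zeta$ be the minimum of $1$, $\tau_{\theta R}/R^2$, and the first time at which $\Sigma=4$. On $[0,\zeta]$ all $F_I$ with $1\le|I|\le k+2$ are bounded; for $|I|>k$ this uses $\omega\ge R^k$. On the same interval $\xi(Y)\le\omega_{\theta R}(Y)\le\theta\omega_R(Y)$, so
\begin{equation}\label{eq:F0}
0\le F_\emptyset\le3\theta .
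\end{equation}
Equation~\eqref{eq:F} with $I=\emptyset$ now gives $\E\lambda_\zeta\le C$.

For $1\le|I|\le k$, the stopped process $F_I(\cdot\wedge\zeta)$ is therefore the sum of an It\^o process with bounded coefficients and a term whose supremum is at most $CR\lambda_\zeta$. That supremum tends to $0$ in $L^1$. So these processes are asymptotically equicontinuous in probability. Since $\Sigma(0)\le1$ and $\PP_x(\tau_{\theta R}\le R^2)\to0$, we also get
\[
\lim_{t\downarrow0}\limsup\PP(\zeta\le t)=0 .
\]

For $|I|<k$, It\^o's formula for $F_I^2$ gives
\[
\E\int_0^\zeta\sum_iF_{iI}^2\,dt\le C\,\E\sup_{[0,\zeta]}|F_I|+CR .
\]
When $I=\emptyset$ the reflection term vanishes, because $F_\emptyset=0$ on the boundary. Suppose that $\sup_{[0,\zeta]}|F_I|\to0$ in probability. Then the right side tends to $0$. Equicontinuity and the lower bound on $\zeta$ imply that $\sup_{[0,\zeta]}|F_{iI}|\to0$ in probability for each $i$. Starting from~\eqref{eq:F0}, induction on $|I|$ gives $\Sigma(0)\to0$. This contradicts~\eqref{eq:norm} and proves the claim.

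The Markov property now yields $\E_x\tau_R\le CR^2$. It\^o's formula for $\xi(Y)$ gives
\[
\E_x\eta_\sigma\le\E_x\xi(Y_\sigma)-\xi(x)+C\,\E_x\sigma
\]
for bounded stopping times $\sigma$. We have $\xi(Y)\le CR$ before $\tau_R$, and $\xi(Y)\le R^2$ before $\bar\tau_R$. Hence $\E_xA_{\tau_R}\le CR$ and $\E_xA_{\bar\tau_R}\le CR^2$. The last bound is uniform in $x$. Markov's inequality and the strong Markov property turn it into the exponential tail.
\end{proof}

Our first main result needs no condition on the characteristic set.

\begin{theorem}\label{thm:lip}
Under Assumptions~\ref{a:fields} and~\ref{a:refl}, let $\beta=q/2$ if $\gamma\equiv0$, and $\beta=q$ otherwise. For $0<t\le1$, $a,a'\ge t$ and $x,x'\in\Xb$,
\[
\|T_a(x,\cdot)-T_{a'}(x',\cdot)\|_{\rm TV}\le Ct^{-\beta}\big(|x-x'|+|a-a'|\big).
\]
\end{theorem}

\begin{proof}
Let $v(t,\cdot)=T_tf$ with $f$ continuous and $|f|\le1$. For $\kappa>0$ define
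\[
M(t)=\sup_{a,a'\ge t,\ x,x'\in\Xb}\ \frac{|v(a,x)-v(a',x')|}{|x-x'|+|a-a'|+\kappa}\le\frac2\kappa .
\]
Let $\theta>0$ be small. Put $R=\theta\sqrt t$ if $\gamma\equiv0$, and $R=\theta t$ otherwise. In both cases Lemma~\ref{l:escape} gives $\E_xA_{\tau_R}\le C\theta t$.

If $\delta(y)\ge R$ and $b\ge t/2$, then
\begin{equation}\label{eq:intlip}
|v(b,y)-v(b',y')|\le CR^{-q}\big(|y-y'|+|b-b'|\big)\qquad\text{for all }(b',y').
\end{equation}
Indeed, within Euclidean distance $cR^q$ of $(b,y)$ this follows from Lemma~\ref{l:depth}, (F1) and (F2). At greater distances it follows from $|v|\le1$.

Fix $(a,x)$ and $(a',x')$ with $a,a'\ge t$, and put $w=|x-x'|+|a-a'|$. If $w>\theta t$, the quotient defining $M(t)$ is at most $2/(\theta t)\le 2R^{-q}$. Suppose that $w\le\theta t$. Drive both processes by the same noise, and set
\[
\sigma=\tau_R\wedge\inf\{s:\max(A_s,A'_s)=t/2\},\qquad D=|Y_\sigma-Y'_\sigma|+|A_\sigma-A'_\sigma|+|a-a'|,
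\]
where $\tau_R$ refers to $Y$. By~\eqref{eq:stab}, $\E D^2\le Cw^2$. On $\{\sigma<\tau_R\}$, either $A_{\tau_R}\ge t/4$ or $D\ge t/4$. Hence $\PP(\sigma<\tau_R)\le C\theta$.

Apply~\eqref{eq:mv} to both processes. Use~\eqref{eq:intlip} on $\{\sigma=\tau_R\}$ and the definition of $M(t/2)$ on its complement. By Cauchy--Schwarz,
\[
|v(a,x)-v(a',x')|\le CR^{-q}w+C\sqrt\theta\,M(t/2)\,(w+\kappa).
\]
Now fix $\theta$ with $C\sqrt\theta\le2^{-\beta-1}$. We obtain
\[
M(t)\le Ct^{-\beta}+2^{-\beta-1}M(t/2),\qquad 0<t\le1,
\]
with $C$ independent of $\kappa$ and $f$. Since $M$ is bounded, iteration gives $M(t)\le2Ct^{-\beta}$. Let $\kappa\downarrow0$ and take the supremum over $f$.
\end{proof}

\begin{proposition}\label{p:dens}
The restriction of $T_t(x,\cdot)$ to $\X$ has a density $p_t(x,y)$, smooth in $(t,y)$. For each $t>0$ and compact $S\subset\X$, this density is bounded above and away from zero on $\Xb\times S$. There is a unique invariant probability measure $\pi$, and its restriction to $\X$ has a smooth positive density $h$. If $\gamma\equiv0$, then $T_t(x,\partial\X)=0$ for all $t>0$.
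\end{proposition}

\begin{proof}
In $\X$ the measures $T_t(x,\cdot)$ solve $\partial_tp=\cL^*p$ in distributions, so they have a smooth density~\cite{Hor}. Fix a closed ball $K\subset\X$ with center $x_*$. Apply~\eqref{eq:chain} to $p$ and integrate over $K$. For $y\in S$, with constants depending on $t$ and $S$,
\[
c\,T_{t/2}(x,K)\le p_t(x,y)\le C\,T_{2t}(x,K)\le C .
\]

It remains to bound $T_a(x,K)$ from below for $a=t/2$. Take a continuous $f$ with $0\le f\le\mathbf 1_K$ and $f(x_*)=1$, and let $v(b,\cdot)=T_bf$. Choose $0<a_0<a/2$ with $v(a_0,x_*)\ge1/2$. By Lemma~\ref{l:escape}, choose $R$ with $\PP_x(A_{\tau_R}\le a/4)\ge1/2$ for all $x$. Then~\eqref{eq:mv} and~\eqref{eq:chain} give
\[
T_a(x,K)\ge\tfrac12\inf\{v(b,y):3a/4\le b\le a,\ \delta(y)\ge R\}\ge c>0
\]
uniformly in $x$.

The lower bound on $p_t$ is Doeblin's condition, so $\pi$ exists and is unique. From $\pi=\pi T_t$ we get $h>0$ and $\cL^*h=0$, so $h$ is smooth. If $\gamma\equiv0$, Proposition~\ref{p:wp} gives $T_t(x,\partial\X)=0$ for almost every $t$. Theorem~\ref{thm:lip} extends this to every $t>0$.
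\end{proof}

\section{Global Harnack inequality}
In this section $k_0\le3$, so $k\in\{2,3\}$. For $0<t\le1$, put $\ell(t)=1$ if $k=2$ and $\ell(t)=1+\log(1/t)$ if $k=3$. We first count the interior balls needed to leave the boundary layer.

\begin{lemma}\label{l:climb}
There is $\delta_0>0$ such that every $x\in\X$ starts a chain $x=x_0,\dots,x_N$ in $\X$ with $\delta(x_N)\ge\delta_0$ and
\[
d_c(x_j,x_{j+1})<\tfrac12c_0\delta(x_j),\qquad N\le \frac C{\bar\delta(x)},\qquad\sum_{j<N}\delta(x_j)\le C\ell(\bar\delta(x)).
\]
\end{lemma}

\begin{proof}
Let $x$ be a point of depth $\delta<\delta_0$. We construct its successor $y$. Write $\xi=\xi(x)$ and decompose
\[
\xi^2=\delta^2|g^\top\nabla\xi(x)|^2+H^2,\qquad H^2=\delta^{2k}+\sum_{2\le|I|\le k}\delta^{2|I|}(g_I\xi(x))^2 .
\]
By~\eqref{eq:hom},
\begin{equation}\label{eq:gain}
\xi(y)\ge(1+\alpha)\,\omega_\delta(y)\quad\Longrightarrow\quad\delta(y)\ge(1+\alpha)^{1/k}\delta\qquad(\alpha\ge0).
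\end{equation}
We fix small constants $\theta$ and $\vartheta$, and then take $\delta_0$ small.

\emph{Case A: $H\le\vartheta\xi$.} Here $\delta|g^\top\nabla\xi(x)|\ge\xi/2$. Follow the constant unit control parallel to $g^\top\nabla\xi(x)$ for time $\theta\delta$. By~\eqref{eq:taylor}, each $\delta^{|I|}g_I\xi$ with $1\le|I|\le k$ changes by at most $C\theta H$ along this curve. For small $\vartheta$ we therefore have
\[
\xi(y)\ge\xi+\tfrac12\theta\xi-C\theta^2H\ge(1+\theta/3)\xi,\qquad\omega_\delta(y)\le\xi+C\theta H\le(1+\theta/6)\xi .
\]
By~\eqref{eq:gain}, $\delta(y)\ge(1+c)\delta$.

\emph{Case B: $H>\vartheta\xi$.} Here $\xi\le C\delta^2$. Since $x$ is near $\partial\X$, some bracket $g_*$ of length at most $k$ satisfies $g_*\xi(x)\ge c$, after a change of sign if needed. Let $y=\exp((\theta\delta)^kg_*)x$. By (F1), $d_c(x,y)\le C\theta\delta$. Since $|x-y|\le C(\theta\delta)^k$,
\[
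\xi(y)\ge\xi+c(\theta\delta)^k,\qquad\omega_\delta(y)\le\xi+C\delta(\theta\delta)^k\le C\delta^2 .
\]
For small $\delta_0$ it follows that $\xi(y)/\omega_\delta(y)\ge1+c\delta^{k-2}$. By~\eqref{eq:gain}, $\delta(y)\ge\delta+c\delta^{k-1}$.

Repeat until the depth reaches $\delta_0$. Both $\delta$ and $\xi$ increase along the chain. Since $\delta(x_0)\ge c\bar\delta(x_0)^2$, there are at most $C\log(2/\bar\delta(x_0))$ steps of type A, and their depths have bounded sum. At a step of type B we have $\delta(x_j)\ge c\bar\delta(x_j)\ge c\bar\delta(x_0)$. At most $C2^{i(k-2)}$ such steps have depth in $(2^{-i-1},2^{-i}]$. Summing over $i$ gives both bounds.
\end{proof}

\begin{theorem}\label{thm:harnack}
Under Assumptions~\ref{a:fields} and~\ref{a:refl}, suppose that the boundary type is at most three. For $0<t\le1$, every Borel $f\ge0$, and all $x,x'\in\Xb$,
\[
T_tf(x)\le\Lambda_t\,T_tf(x'),\qquad\Lambda_t=\exp\big(C\ell(t)^2/t\big).
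\]
For $t>1$ the inequality holds with $\Lambda_t=\Lambda_1$. In particular, $\Lambda_t^{-1}\pi\le T_t(x,\cdot)\le\Lambda_t\pi$ for all $x\in\Xb$.
\end{theorem}

\begin{proof}
It suffices to treat continuous $f\ge0$ and $t\le1$. Let $v(a,\cdot)=T_af$ and fix $x_*\in\X$.

\emph{Interior comparison.} Put $\Theta(R)=\exp\big(C(R^{-1}+\ell(R)^2/t)\big)$, with $C$ large. We claim that if $\bar\delta(y)\ge R$, $a\ge t/4$ and $a+t/8\le b\le t$, then
\begin{equation}\label{eq:Theta}
v(a,y)\le\Theta(R)\,v(b,x_*),\qquad v(a,x_*)\le\Theta(R)\,v(b,y).
\end{equation}
Take the chain of Lemma~\ref{l:climb} from $y$, with depths $\delta_j$, and put $l=\max(1,\sum_{j<N}\delta_j)$. Spend the time $\min(\delta_j^2,\,t\delta_j/(16l))$ on the $j$th link. By Lemma~\ref{l:depth} and~\eqref{eq:chain}, that link costs a factor $\exp(C(1+l\delta_j/t))$ in either direction. All the links together take time at most $t/16$ and cost $\exp(C(N+l^2/t))$. Spend the remaining time between $x_N$ and $x_*$, which lie in a fixed compact subset of $\X$. This costs $e^{C/t}$ and proves~\eqref{eq:Theta}.

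\emph{Upper bound.} Put $U=v(3t/4,x_*)$ and $M(a)=\sup_{\Xb}v(a,\cdot)$. The function $M$ is nonincreasing. For a small $\theta>0$ define
\[
R_j=\frac{\theta t\,2^{-j}}{\ell(t)},\qquad t_j=\frac{t\,2^{-j/2}}{16},\qquad a_0=\frac t2,\qquad a_{j+1}=a_j-t_j .
\]
Then $a_j>t/4$ for all $j$. Apply~\eqref{eq:mv} with $\sigma=\bar\tau_{R_j}\wedge A^{-1}(t_j)$, and use~\eqref{eq:Theta} on $\{\sigma=\bar\tau_{R_j}\}$. By Lemma~\ref{l:escape},
\begin{equation}\label{eq:iter}
M(a_j)\le\Theta(R_j)\,U+p_jM(a_{j+1}),\qquad p_j=2\exp(-ct_j/R_j^2).
\end{equation}
With $C$ independent of $\theta$, $t$ and $j$, we have
\[
\log\Theta(R_{j+1})\le\frac{C\,2^j\ell(t)^2}{\theta t},\qquad\frac{t_j}{R_j^2}=\frac{2^{3j/2}\ell(t)^2}{16\,\theta^2t}.
\]
We can therefore fix $\theta$, independently of $t$, so that $p_j\Theta(R_{j+1})\le1/2$ for every $j$. Iterating~\eqref{eq:iter} $n$ times gives
\[
M(t/2)\le(\Theta(R_0)+1)\,U+2^{-n}\|f\|_\infty .
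\]
Hence $M(t)\le2\Theta(R_0)U$.

\emph{Lower bound.} From any $x'$, the event $\{A_{\bar\tau_{R_0}}\le t/8\}$ has probability at least $1-p_0\ge1/2$. By~\eqref{eq:mv} and the second inequality in~\eqref{eq:Theta}, $v(t,x')\ge U/(2\Theta(R_0))$.

Together these give $v(t,x)\le4\Theta(R_0)^2v(t,x')$, and $\log\Theta(R_0)\le C\ell(t)^2/t$. The comparison with $\pi$ follows by integrating in $x$ or in $x'$ against $\pi$.
\end{proof}

\begin{corollary}\label{c:h}
If the boundary type is at most three, then $h\ge c\exp(-C\xi^{-1/2})$ on $\X$. Consequently $\KL(\mu\,\|\,\pi)<\infty$ for every probability measure $\mu$ with bounded Lebesgue density.
\end{corollary}

\begin{proof}
The function $h$ is a stationary solution of $\partial_tp=\cL^*p$. By~\eqref{eq:chain} with $a=\Delta=\delta(x_j)^2$, it changes by at most a fixed factor along each link in Lemma~\ref{l:climb}. There are at most $C\xi(x)^{-1/2}$ links. Finally, $\xi^{-1/2}$ is integrable on $\X$.
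\end{proof}

\section{Existence of solution and the Sinkhorn iteration}
Let $\mu_0,\mu_f$ be probability measures on $\Xb$. We consider two cases:
\begin{itemize}
\item[(I)] the boundary type is at most three, and $S=\Xb$;
\item[(II)] the boundary type is arbitrary, and $S=\operatorname{supp}\mu_f$ is a compact subset of $\X$.
\end{itemize}
By Theorem~\ref{thm:harnack} and Proposition~\ref{p:dens}, in either case there are constants $\Lambda_t$ with
\begin{equation}\label{eq:two}
\Lambda_t^{-1}\pi\le T_t(x,\cdot)\le\Lambda_t\pi\quad\text{on }S,\qquad x\in\Xb,\ t>0 .
\end{equation}
In case (II) they depend on $S$. The semigroup iteration of~\cite{Adu}, with the forward factor written as a measure, is the map $\varphi_0\mapsto\mathcal S\varphi_0$ given by
\[
\hat\varphi_0=\frac{\mu_0}{\varphi_0},\qquad\hat\varphi_1=\hat\varphi_0T_\epsilon,\qquad\varphi_1=\frac{d\mu_f}{d\hat\varphi_1},\qquad\mathcal S\varphi_0=T_\epsilon\varphi_1 .
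\]
It acts on Borel functions that are bounded above and away from zero.

\begin{theorem}\label{thm:bridge}
Under Assumptions~\ref{a:fields} and~\ref{a:refl}, let $\epsilon>0$ and assume \textup{(I)} or \textup{(II)}. Then \textbf{P1} has finite value if and only if $\KL(\mu_f\,\|\,\pi)<\infty$. In that case the following hold.
\begin{enumerate}
\item The map $\mathcal S$ has a fixed point $\varphi_0^\star$, unique up to scaling. For every initial $\varphi_0$,
\[
\osc\log\frac{\mathcal S^n\varphi_0}{\varphi_0^\star}\le\Big(\frac{\Lambda_\epsilon^2-1}{\Lambda_\epsilon^2+1}\Big)^{2n}\osc\log\frac{\varphi_0}{\varphi_0^\star}.
\]
\item Let $\varphi_1^\star$ be the corresponding terminal factor. The unique minimizer of \textbf{P1} is
\[
d\mathrm P^\star=\frac{\varphi_1^\star(X_1)}{\varphi^\star_0(X_0)}\,d\Rf .
\]
\item Let $\varphi(t,\cdot)=T_{\epsilon(1-t)}\varphi_1^\star$. For each $b<1$, the function $\log\varphi(t,\cdot)$ is Lipschitz on $\Xb$, uniformly in $t\le b$. The Lipschitz constant depends on the marginals only through $S$.
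\item The law $\mathrm P^\star$ is obtained from the reference dynamics by adding the drift $gu^\star$, where
\[
u^\star=\epsilon\,\mathbf 1_\X\,g^\top\nabla\log\varphi .
\]
The energy of $u^\star$ equals $\KL(\mathrm P^\star\|\Rf)$. In particular, $u^\star$ solves \textbf{P2} when $\gamma\equiv0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If \textbf{P1} is finite, then passing to the terminal marginal gives $\KL(\mu_f\|\mu_0T_\epsilon)<\infty$. By~\eqref{eq:two}, $\KL(\mu_f\|\pi)<\infty$. Assume from now on that the latter holds.

Let $\mathsf p(x,y)\in[\Lambda_\epsilon^{-1},\Lambda_\epsilon]$ be a jointly measurable density of $T_\epsilon(x,\cdot)$ with respect to $\pi$ on $S$. Then
\[
\psi(y)=\Big(\int\frac{\mathsf p(x,y)}{\varphi_0(x)}\,\mu_0(dx)\Big)^{-1},\qquad\varphi_1=\psi\,\frac{d\mu_f}{d\pi},\qquad\mathcal S\varphi_0(x)=\int\mathsf p(x,y)\psi(y)\,\mu_f(dy).
\]
Hilbert's metric $\osc\log(\varphi_0/\varphi_0')$ is complete modulo scalars, and taking reciprocals is an isometry. Each of the two integral operators has projective diameter at most $4\log\Lambda_\epsilon$. By Birkhoff's theorem~\cite{Bir}, each contracts by the factor $\tanh(\log\Lambda_\epsilon)$. So there is a unique ray with $\mathcal S\varphi_0^\star=c\,\varphi_0^\star$, and the stated rate holds. Fubini's theorem gives $\int(\mathcal S\varphi_0/\varphi_0)\,d\mu_0=1$, so $c=1$. This proves (1).

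The fixed point equations say that $\mathrm P^\star$ has marginals $\mu_0$ and $\mu_f$. Its entropy is
\[
\int\log\psi^\star\,d\mu_f-\int\log\varphi_0^\star\,d\mu_0+\KL(\mu_f\|\pi)<\infty .
\]
The integral of $\log(d\mathrm P^\star/d\Rf)$ is the same for all admissible $\mathrm P$. Hence
\[
\KL(\mathrm P\|\Rf)=\KL(\mathrm P\|\mathrm P^\star)+\KL(\mathrm P^\star\|\Rf),
\]
which proves (2) and the finiteness of \textbf{P1}.

The function $\varphi_1^\star$ is $\pi$-integrable and vanishes off $S$. Put $a=\epsilon(1-b)$. For $t\le b$, write $\varphi(t,\cdot)=T_{\epsilon(b-t)+a/2}(T_{a/2}\varphi_1^\star)$. By~\eqref{eq:two},
\[
\Lambda_{a/2}^{-1}\int\varphi_1^\star\,d\pi\le T_{a/2}\varphi_1^\star\le\Lambda_{a/2}\int\varphi_1^\star\,d\pi .
\]
The same bounds hold for $\varphi(t,\cdot)$. Theorem~\ref{thm:lip} then bounds the Lipschitz constant of $\log\varphi(t,\cdot)$ by $C\min(a,1)^{-\beta}\Lambda_{a/2}^2$. This proves (3). By Proposition~\ref{p:wp}, $\varphi$ is also smooth on $[0,1)\times\X$.

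For (4), consider $N_s=\varphi(A_s/\epsilon,Y_s)$, stopped when $A_s=\epsilon b$. It is a bounded positive martingale in the filtration of $(Y_0,W)$, so $dN=\mathsf H\cdot dW$ for a predictable $\mathsf H$. On the time intervals where $Y\in\X$, It\^o's formula identifies $\mathsf H=g^\top\nabla\varphi$. Since $Y$ spends zero time on $\partial\X$, this determines $\mathsf H$ almost everywhere. Thus $N/N_0$ is the stochastic exponential of the bounded integrand $g^\top\nabla\log\varphi$. It is also the density of $\mathrm P^\star$ up to time $b$.

By Girsanov's theorem, $Y$ acquires the drift $G\nabla\log\varphi$. The clocks are related by $ds=\epsilon\mathbf 1_\X(X_t)\,dt$. So $X$ acquires the drift $gu^\star$, and the relative entropy up to time $b$ is $\frac1{2\epsilon}\E_{\mathrm P^\star}\int_0^b|u^\star|^2dt$. Let $b\uparrow1$; the paths are continuous, so these entropies increase to $\KL(\mathrm P^\star\|\Rf)$. Finally, when $\gamma\equiv0$, the energy of any control is at least the relative entropy of the law it produces, again by Girsanov's theorem (see~\cite{Leo}). So $u^\star$ is optimal.
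\end{proof}

In case (I), Corollary~\ref{c:h} shows that every bounded target density is admissible. This includes all the marginals considered in~\cite{Adu}. With stickiness, the target may also charge the boundary, provided that its entropy relative to $\pi$ is finite.

\section{Examples}
In Examples~\ref{ex:four}--\ref{ex:C1} there is no stickiness, and the fields generate Carnot groups. In particular they are equiregular, as required in~\cite{Adu}.

\begin{example}[The unicycle in a disc]
Take $g_1=\cos\theta\,\partial_{x_1}+\sin\theta\,\partial_{x_2}$ and $g_2=\partial_\theta$ on the unit disc times $S^1$. This is the case excluded in~\cite[Example~4.2]{Adu}. Let $r=(-x_1,-x_2,0)$, and embed the solid torus in $\R^3$. The step is two, so Theorems~\ref{thm:lip}, \ref{thm:harnack} and~\ref{thm:bridge} apply, with $\Lambda_\epsilon\le e^{C/\epsilon}$ for $\epsilon\le1$. The three theorems apply equally to normal reflection in any smooth bounded connected domain of the Heisenberg or Engel group.
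\end{example}

\begin{example}[Theorem~\ref{thm:harnack} fails in type four]\label{ex:four}
On $\R^5$ let
\[
g_1=\partial_x,\qquad g_2=\partial_{y_1}+x\partial_{y_2}+x^2\partial_{y_3}+x^3\partial_z .
\]
Let $\X$ be the Euclidean unit ball centered at $e=(0,0,0,0,1)$, with normal reflection. The step and the boundary type are both four, and $x^2\le2z$ on $\Xb$.

For $0<a\le1/2$ and $\lambda>0$, put $\psi(z)=\exp\big(\lambda(1-z)_+^3/(z+a)\big)$. On the boundary, $n\cdot\nabla\psi=(1-z)\psi'\le0$. In the interior,
\[
\cL\psi=\tfrac12x^6\psi''\le4z^3|\psi''|\le C(\lambda^2/a+\lambda)\psi .
\]
Hence $T_t\psi(e)\le\exp(Ct(\lambda^2/a+\lambda))$. On $\{z\le a\}$ we have $\psi\ge e^{\lambda/(16a)}$. The choice $\lambda=1/(32Ct)$ gives
\[
T_t(e,\{z\le a\})\le2e^{-c/(ta)} .
\]

Now consider the boxes $K_\rho=\{|x|,|y_1|\le\rho,\ |y_2|\le\rho^2,\ |y_3|\le\rho^3,\ |z|\le\rho^4\}$. By the support theorem and the Markov property, the unreflected process started at $0$ stays in $K_1$ up to time $t$ with probability at least $ce^{-Ct}$. By dilation, the bound for $K_\rho$ is $ce^{-Ct/\rho^2}$. The fields are invariant under translations in $z$. For $\rho=\sqrt a/4$, the set $\frac a2e+K_\rho$ lies in $\X\cap\{z\le a\}$. Therefore
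\[
T_t(\tfrac a2e,\{z\le a\})\ge ce^{-Ct/a}.
\]
For every sufficiently small $t$, the ratio of this probability to the previous one tends to infinity as $a\downarrow0$. So no finite $\Lambda_t$ exists for such $t$.
\end{example}

\begin{example}[Horizontal reflection fails in step three]\label{ex:engel}
On $\R^4$ take the Engel fields $g_1=\partial_x$ and $g_2=\partial_{y_1}+x\partial_{y_2}+x^2\partial_z$. Let $\X$ be the unit ball centered at $(0,0,0,1)$. The fields are divergence free. Horizontal reflection along $Gn$ is the natural boundary condition of the form $\frac12\int_\X|g^\top\nabla f|^2$ on $L^2(\X)$. Let $T^N_t$ be the associated semigroup.

We argue in the manner of~\cite{J86}. Take $f_a=\chi(z/a)$ with $0\ne\chi\in C_c^\infty(1,2)$. Since $x^2\le2z$, we have $|g^\top\nabla f_a|\le C\mathbf 1_{\{z\le2a\}}$. Also $\int f_a^2\ge c\,|\X\cap\{z\le2a\}|$ for small $a$. The functions $f_{4^{-j}}$ thus have disjoint supports and bounded Rayleigh quotients. Hence $T_t^N$ is not compact on $L^2$ for any $t>0$.

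A Harnack inequality as in Theorem~\ref{thm:harnack} would make the kernel of $T^N_t$ bounded, and so make $T^N_t$ compact. An estimate as in Theorem~\ref{thm:lip} would make it compact on $L^\infty$, and hence on $L^2$ by interpolation with $L^1$~\cite{Kra}. Both estimates therefore fail for $T^N_t$. Both hold for normal reflection on the same ball.
\end{example}

\begin{example}[Lipschitz cannot be improved to $C^1$]\label{ex:C1}
On $\R^5$, with coordinates $(x_1,x_2,x_3,y,z)$, let
\[
g_1=\partial_{x_1},\qquad g_2=\partial_{x_2}+x_1\partial_y+x_1^2\partial_z,\qquad g_3=\partial_{x_3}.
\]
Choose $\X$ and $r$ so that $\xi=z+|x|^2$ and $r=\partial_z$ near the origin. Let $v(t,\cdot)=T_tf$ with $f=z$, and let $e$ be the unit vector in the $z$ direction.

Start two processes from $p$ and $p+ae$, with the same noise and small $a>0$. Let $\sigma$ be the time at which the first leaves a small fixed neighborhood of $0$. By the one-dimensional Skorokhod formula, their difference up to time $\sigma$ is $(a-\eta_s)_+e$. Using~\eqref{eq:stab} on $\{\sigma\le t\}$, we get
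\[
\frac{v(t,p+ae)-v(t,p)}a=\E_p\big[(1-\eta_t/a)_+;\ \sigma>t\big]+O\big(\PP_p(\sigma\le t)^{1/2}\big).
\]
As $a\downarrow0$, the first term tends to $\PP_p(\eta_t=0,\ \sigma>t)$. The error tends to $0$ with $t$, uniformly for $p$ near $0$.

At the non-characteristic boundary points $p=(0,0,b,0,-b^2)$, $b\ne0$, we have $\eta_t>0$ almost surely for every $t>0$. Now start the unreflected process at $p=0$. Its $x$ component is a three-dimensional Brownian motion, so almost surely $|x_s|\ge s^{0.6}$ for small $s$~\cite{DE}. Also $|z_s|=|\int_0^sx_1^2\,dW^2|\le s^{1.4}$ for small $s$. So $\xi>0$ on an initial time interval, and $\PP_0(\eta_t=0,\ \sigma>t)\to1$ as $t\downarrow0$.

For small $t$, the difference quotients are therefore eventually above $3/4$ at the origin, and below $1/4$ at boundary points arbitrarily close to it. Hence $T_tf\notin C^1(\Xb)$, although $f$ is smooth.
\end{example}

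\section{Conclusion}
Characteristic points obstruct horizontal reflection, but they do not obstruct the reflected bridge problem. Under transversal reflection, sticky or not, the transition law of a driftless bracket-generating diffusion is Lipschitz up to the boundary of every smooth bounded connected domain. Up to boundary type three, the transition laws from all starting points are comparable. This gives an exact finiteness criterion for the bridge, a feedback that is bounded away from the terminal time, and a geometric rate for the Sinkhorn iteration. In higher type we obtain these three conclusions only for targets supported in the interior, and Example~\ref{ex:four} shows that the comparison itself can fail. Targets that reach such a boundary, tangential noise on the boundary, and the small-noise limit are not treated here.

\end{document}
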